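\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\frob}{\mathrm{F}}
\newcommand{\tube}{\mathrm{tube}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mmid}{\,\|\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
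\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\id}{id}
\def\bI{\mathbf{I}}
\def\bb{{\boldsymbol b}}
\def\be{{\boldsymbol e}}
\def\bff{{\boldsymbol f}}
\def\bk{{\boldsymbol k}}
\def\bmm{{\boldsymbol m}}
\def\bq{{\boldsymbol q}}
\def\br{{\boldsymbol r}}
\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\bB{{\boldsymbol B}}
\def\bF{{\boldsymbol F}}
\def\bG{{\boldsymbol G}}
\def\bS{{\boldsymbol S}}
\def\bW{{\boldsymbol W}}
\def\bX{{\boldsymbol X}}
\def\bPsi{{\boldsymbol \Psi}}
\def\bGamma{{\boldsymbol \Gamma}}
\def\bbeta{{\boldsymbol \beta}}

\title{A short proof of pathwise linearization\\
for lazily trained diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latourelle-Vigeant, Chewi, Pooladian, Sous, and Misiakiewicz proved that a diffusion model trained by kernel gradient flow on $n\asymp d$ samples generates nearly Gaussian trajectories: its reverse process is close in Kullback--Leibler divergence to an explicit linear SDE. We give a short, self-contained proof of this theorem. Early stopping bounds the Lipschitz constant of the denoiser, so the Gaussian Poincar\'e inequality bounds the variance of the training residual around each sample. With this bound, one exact identity and the Cauchy--Schwarz inequality replace the second-order operator perturbation of the original argument. Chaining and the analysis of the empirical Bayes denoiser are not needed. The resulting estimate implies the original one at every training time, and it extends the range of training times for which the divergence vanishes from $d^{7/6-\epsilon}$ to $o(d^{4/3})$.
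\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model turns noise into samples by means of a family of denoisers, one for each noise level~\cite{song}. Given independent samples $\bx_1,\dots,\bx_n$ from a distribution $\pi_0$ on $\R^d$, the denoiser at diffusion time $t$ is trained on the objective
\begin{equation}\label{eq:dsm}
\frac1n\sum_{i=1}^n\E_{\bz\sim\cN(0,\bI_d)}
\|\bff(\rho_t\bx_i+\sigma_t\bz)+\bz\|_2^2,
\qquad \rho_t:=e^{-t},\quad \sigma_t:=\sqrt{1-e^{-2t}}.
\end{equation}
Dividing it by $\sigma_t$ gives a score estimate $\bS_t$. The sampler runs from $t=T$ down to $t=t_0>0$. In the forward clock $s=T-t$, it solves
\begin{equation}\label{eq:sde}
\de\by_s=\bigl(\by_s+2\bS_{T-s}(\by_s)\bigr)\,\de s+\sqrt2\,\de\bW_s,
\qquad \by_0\sim\cN(0,\bI_d).
\end{equation}

Which law does this procedure generate? Latourelle-Vigeant, Chewi, Pooladian, Sous, and Misiakiewicz~\cite{source} answer this question when $n\asymp d$ and the denoiser at level $t$ is trained for a time $\sft_t$ by gradient flow with an inner-product kernel. Their main result~\cite[Theorem~4]{source} compares the path law $\widehat\P$ of the learned sampler with the path law $\widetilde\P$ of an explicit Gaussian process. It states that
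\begin{equation}\label{eq:original}
\KL(\widetilde\P\mmid\widehat\P)\prec
\sup_{t\in[t_0,T]}\sft_t^2d^{-5}\bigl(1+\sft_t^2+\sft_t^4d^{-2}\bigr),
\end{equation}
where $\prec$ hides a factor $d^\epsilon$ and an unlikely set of training data. This paper gives a simpler proof of~\eqref{eq:original}.

\subsection{The lessons from the original proof}

By Girsanov's theorem, one must compare the learned score with a linear score along the Gaussian process. The comparison in~\cite[Appendix~G]{source} has three main components.

\begin{description}
\item[Replacing the target.] An analysis of softmax weights shows that the empirical Bayes denoiser is exponentially close to $-\bz$.

\item[Uniform delocalization.] Dudley's entropy integral and the Borell--TIS inequality control the overlaps of the entire trajectory with all training samples.

\item[Second-order perturbation.] The kernel operator differs from its linearization by an operator $\Delta$ with $\|\Delta\|_\op\prec d^{-3/2}$. At training times of order $d$, this bound alone does not make the divergence small. The proof therefore isolates an invariant subspace of dimension $n+d$, shows by a Gaussian computation that the compression of $\Delta$ to it is smaller, and expands the training semigroup to second order.
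\end{description}

The last component holds the real difficulty: one must gain a factor $d^{-1/2}$ over the operator norm bound.

\subsection{Summary of main results: linearization from smoothness}

We obtain this factor from the smoothness of the trained denoiser. As in~\cite{source}, the Gaussian cloud $\rho_t\bx_i+\sigma_t\bz$ around a training sample is called its \emph{tube}.

\begin{description}
\item[An exact identity.] The error in the linear part of the denoiser is the time integral of $\Delta$, tested against the training residual and the fitted values of the linearized flow (Proposition~\ref{prop:identity}).

\item[Bounded variance on tubes.] After training for time $\sft$, the denoiser is $O(\sqrt{\sft/d})$-Lipschitz on balls of radius $O(\sqrt d)$. Hence the residual has variance $O(1+\sft/d)$ in every direction on every tube (Proposition~\ref{prop:smooth}).

\item[Cauchy--Schwarz.] Tested against two functions of bounded variance on tubes, $\Delta$ has size $d^{-3/2}$ in \emph{Frobenius} norm (Proposition~\ref{prop:bilinear}). The operator norm bound would give only $d^{-1}$.
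\end{description}

The other two components can be omitted. By the tower property, the two targets generate exactly the same gradient flow. Girsanov's formula involves only one-time marginals, so no supremum along the trajectory is needed.

The outcome, Theorem~\ref{thm:main}, implies~\eqref{eq:original} and has no factor $d^\epsilon$. For $\sft_t\le d^{1+c}$ with $c\ge0$, it gives $O(d^{3c-1})$, where~\eqref{eq:original} gives $d^{6c-1+\epsilon}$.

\subsection{Related work}

The closest work is~\cite{source}, which contains the only earlier proof of~\eqref{eq:original} that we know. The model and the linear surrogate, including its sample-dependent correction, come from that paper. We also keep its reduction by Girsanov's theorem, its separate Taylor expansions for equal and distinct samples, and its argument that the correction is nonnegative. The first formula of Proposition~\ref{prop:identity} appears there in matrix form. Every one of these facts that we use is proved below.

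The linearization of inner-product kernel matrices goes back to El Karoui~\cite{elkaroui}. Urfin, Bonnaire, Biroli, and M\'ezard~\cite{urfin} extend it to denoising with finitely many noise draws per sample, and study the spectrum and the test error. Wu and Cao~\cite{wucao} study the transition to memorization when features are learned.

Our tools are classical. Representing an error by pairing with a backward solution is the duality method of numerical analysis~\cite{becker}. The control of the RKHS norm by the training time is basic to the theory of early stopping~\cite{yao}. The RKHS norm is well known to control Lipschitz constants~\cite{steinwart,fiedler}, a fact that~\cite{source} uses qualitatively to solve the SDE locally. Entropy bounds from Girsanov's theorem are standard~\cite{lehec,chen}. Our contribution is to use the Lipschitz bound quantitatively and to combine it with the Frobenius estimate of Proposition~\ref{prop:bilinear}.

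\subsection{Notation and organization}

The Euclidean, operator, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_\op$, and $\|\cdot\|_\frob$. Training times are written $\sft,\sfs$. The times $0<t_0<T$ are fixed, and $d$ is always sufficiently large. Constants $C$, constants implicit in $\lesssim$, and the threshold for $d$ depend only on $t_0$, $T$, and the quantities in the assumptions. They never depend on the noise level or the training time. The relation $X\prec Y$ means that for each $\epsilon>0$ there is $c>0$ such that $\P(X>d^\epsilon Y)\le e^{-d^c}$ for large $d$.

\paragraph*{Organization.}
Section~\ref{sec:setting} defines the two estimators. Section~\ref{sec:training} compares them at one noise level, and Section~\ref{sec:generation} states the theorem. Section~\ref{sec:conclusion} concludes. All proofs are in Appendices~\ref{app:prelim}--\ref{app:reverse}.

\section{Kernel denoising and its linear surrogate}\label{sec:setting}

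\subsection{Data and kernel}

We work under the hypotheses of~\cite[Theorem~4]{source}, except that we do not need a lower bound on the trace of the data covariance.

\begin{assumption}[Data]\label{ass:data}
The ratio $n/d$ has a limit in $(0,\infty)$. The law $\pi_0$ is centered and satisfies the log-Sobolev inequality $\mathrm{Ent}_{\pi_0}(f^2)\le2C_\LSI\E_{\pi_0}\|\nabla f\|_2^2$, with $C_\LSI$ independent of $d$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
The kernel $K(\bx,\bx')=h(\ip{\bx}{\bx'}/d)$ is positive definite. Here $h\in C^5(\R)$ satisfies $h'(0)=1$, $h^{(k)}(0)=0$ for $k\in\{0,2,3,4\}$, and $|h^{(5)}(a)|\le Ce^{C|a|}$.
\end{assumption}

Let $\cH$ be the reproducing kernel Hilbert space (RKHS) of $K$, and set $g(a):=h(a)-a$. Taylor's theorem gives
\begin{equation}\label{eq:growth}
|g(a)|\le C|a|^5e^{C|a|},\qquad |h(a)|+|h'(a)|+|h''(a)|\le Ce^{C|a|}.
\end{equation}
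Moreover, $g\ge0$ on $[0,\infty)$. To see this, take $\|\bx\|_2^2=ad$. Positive definiteness at the points $\bx$ and $\epsilon\bx$ gives $h(\epsilon a)^2\le h(a)h(\epsilon^2a)$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ yields $a^2\le a\,h(a)$.

The randomness of $\bX:=[\bx_1,\dots,\bx_n]$ is used only in the next lemma.

\begin{lemma}[Regular data]\label{lem:data}
There is a constant $L$ such that, with probability at least $1-e^{-d^{1/4}}$,
\begin{equation}\label{eq:regular}
\|\bX\|_\op\le L\sqrt d,\qquad \max_{i\ne j}|\ip{\bx_i}{\bx_j}|\le d^{2/3}.
\end{equation}
\end{lemma}

From now on $\bX$ is a fixed matrix satisfying~\eqref{eq:regular}. In particular, $\|\bx_i\|_2\le L\sqrt d$ for all $i$.

\subsection{Gradient flow and its residual}

Fix a noise level and write $(\rho,\sigma)=(\rho_t,\sigma_t)$. Let $i$ be uniform on $[n]$, let $\bz\sim\cN(0,\bI_d)$ be independent of $i$, and set $\bu:=\rho\bx_i+\sigma\bz$. Let $(j,\bz',\bu')$ be an independent copy of $(i,\bz,\bu)$. On the space $L^2$ of square-integrable functions of $(i,\bz)$, define
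\[
\widehat\cK F(i,\bz):=\E_{j,\bz'}[K(\bu,\bu')F(j,\bz')].
\]
This operator is self-adjoint and positive semidefinite. It is bounded because $\E K(\bu,\bu)<\infty$ by~\eqref{eq:growth}. Operators act on vector-valued functions coordinatewise.

Gradient flow for~\eqref{eq:dsm} is the following linear equation in $\cH^d$:
\begin{equation}\label{eq:flow}
\partial_\sfs\widehat\bff_\sfs=-\E[K(\cdot,\bu)\,\br_\sfs],
\qquad \br_\sfs:=\widehat\bff_\sfs(\bu)+\bz,\qquad \widehat\bff_0=0.
\end{equation}
In~\cite{source} it is written with $\E[\bz\mid\bu]$ in place of $\bz$. The two equations are identical, since $K(\cdot,\bu)$ is a function of $\bu$.

The \emph{residual} $\br_\sfs$ solves $\partial_\sfs\br_\sfs=-\widehat\cK\br_\sfs$, so $\br_\sfs=e^{-\sfs\widehat\cK}\bz$. Integrating~\eqref{eq:flow} and using $h(a)=a+g(a)$ splits the denoiser into a linear and a nonlinear part:
\begin{equation}\label{eq:split}
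\widehat\bff_\sft(\by)=\widehat\bPsi\by-\int_0^\sft\E\bigl[g(\ip{\by}{\bu}/d)\,\br_\sfs\bigr]\de\sfs,
\qquad
\widehat\bPsi:=-\frac1d\int_0^\sft\E[\br_\sfs\bu^\sT]\,\de\sfs.
\end{equation}

\subsection{The linearized flow}

The surrogate of~\cite[Section~4.1]{source} discards $g$ between distinct tubes and freezes it at the center within each tube:
\begin{equation}\label{eq:Ktilde}
\widetilde\cK F(i,\bz):=\E_{j,\bz'}\Bigl[\Bigl(\frac{\ip{\bu}{\bu'}}{d}
+\ind_{i=j}\,g\bigl(\rho^2\|\bx_i\|_2^2/d\bigr)\Bigr)F(j,\bz')\Bigr].
\end{equation}
This operator is bounded and self-adjoint, and it is positive semidefinite because $g\ge0$ on $[0,\infty)$. The linearized denoiser is $\by\mapsto\widetilde\bPsi\by$, where
\begin{equation}\label{eq:Psitilde}
\widetilde\bPsi:=-\frac1d\int_0^\sft\E[\widetilde\br_\sfs\bu^\sT]\,\de\sfs,
\qquad \widetilde\br_\sfs:=e^{-\sfs\widetilde\cK}\bz.
\end{equation}

\section{Training: the linear part of the learned denoiser}\label{sec:training}

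This section bounds $\widehat\bPsi-\widetilde\bPsi$ at a fixed noise level. We use the Frobenius norm, which measures the action of a matrix on a Gaussian vector. The three propositions are proved in Appendix~\ref{app:training}. Set
\[
\Delta:=\widehat\cK-\widetilde\cK,\qquad
\bq_\sfs:=\bz-\widetilde\br_\sfs=(\id-e^{-\sfs\widetilde\cK})\bz.
\]

\begin{proposition}[Error identity]\label{prop:identity}
For every $\sft\ge0$,
\[
\sigma\widetilde\bPsi=-\E[\bz\bq_\sft^\sT],\qquad
\sigma(\widehat\bPsi-\widetilde\bPsi)
=\int_0^\sft\E\bigl[\br_\sfs(\Delta\bq_{\sft-\sfs})^\sT\bigr]\de\sfs.
\]
In particular, $\widetilde\bPsi$ is symmetric and $-\bI_d\preceq\sigma\widetilde\bPsi\preceq0$.
\end{proposition}

To bound the integrand, we measure an $\R^d$-valued function $\bF$ of $(i,\bz)$ by its overall second moment and by its covariance on the worst tube:
\[
\|\bF\|_\tube^2:=\max\Bigl\{\|\E[\bF\bF^\sT]\|_\op,\
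\max_{i\in[n]}\|\Cov_\bz\bF(i,\bz)\|_\op\Bigr\}.
\]
For a general function, the second quantity can be $n$ times the first. The two functions in the error identity behave much better.

\begin{proposition}[Variance on tubes]\label{prop:smooth}
For all $\sfs,R\ge0$, the map $\widehat\bff_\sfs$ is Lipschitz on $\{\|\bx\|_2\le R\}$ with constant $C\sqrt{\sfs/d}\,e^{CR^2/d}$. Moreover,
\[
\|\br_\sfs\|_\tube\lesssim1+\sqrt{\sfs/d},\qquad
\|\bq_\sfs\|_\tube\lesssim\min\{1,\sfs/d\}.
\]
\end{proposition}

\begin{proposition}[Frobenius bound]\label{prop:bilinear}
For all $\bF,\bG\in(L^2)^d$,
\[
\bigl\|\E[\bF(\Delta\bG)^\sT]\bigr\|_\frob\lesssim d^{-3/2}\,\|\bF\|_\tube\|\bG\|_\tube.
\]
\end{proposition}

Insert the last two propositions into the error identity. Since $(1+\sqrt a)\min\{1,a\}\le2\min\{a,\sqrt a\}$ for $a\ge0$, and $\sigma\ge\sigma_{t_0}$, we obtain
\begin{equation}\label{eq:linearpart}
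\|\widehat\bPsi-\widetilde\bPsi\|_\frob^2
\lesssim\sft^2d^{-3}\min\{(\sft/d)^2,\sft/d\}
=\sft^2d^{-5}\min\{\sft^2,d\,\sft\}.
\end{equation}

\section{Generation: linearization of the path law}\label{sec:generation}

Let $t\mapsto\sft_t\ge0$ be a bounded measurable schedule on $[t_0,T]$. This covers the piecewise-continuous schedules of~\cite{source}. At noise level $t$ and training time $\sft=\sft_t$, define the scores
\[
\widehat\bS_t(\by):=\widehat\bff_{\sft}(\by)/\sigma_t,\qquad
\widetilde\bS_t(\by):=\widetilde\bPsi\by/\sigma_t.
\]
Let $\widehat\P$ and $\widetilde\P$ be the corresponding path laws of~\eqref{eq:sde}, given $\bX$. As in~\cite{source}, the learned process may explode, in which case it is absorbed at the point $\infty$ of the one-point compactification of $\R^d$. Indexing paths by $s=T-t$ instead of $t$ does not change the divergence.

\begin{theorem}[Pathwise linearization]\label{thm:main}
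Suppose that Assumptions~\ref{ass:data} and~\ref{ass:kernel} hold. With probability at least $1-e^{-d^{1/4}}$ over $\bX$, simultaneously for all schedules,
\begin{equation}\label{eq:main}
\KL(\widetilde\P\mmid\widehat\P)\le
C\int_{t_0}^T\sft_t^2d^{-5}\bigl(1+\min\{\sft_t^2,d\,\sft_t\}\bigr)\,\de t.
\end{equation}
In particular,~\eqref{eq:original} holds, and the divergence tends to zero in probability if $\sup_t\sft_t=o(d^{4/3})$.
\end{theorem}

Appendix~\ref{app:reverse} contains the proof. The first term of~\eqref{eq:main} is the mean square of the nonlinear part of~\eqref{eq:split} at a Gaussian point. The second term is~\eqref{eq:linearpart}.

\begin{remark}[Cubic and quartic terms]\label{rmk:cubic}
Suppose only that $K$ is positive definite, with $h\in C^3$, $h(0)=h''(0)=0$, $h'(0)=1$, and $|h'''(a)|\le Ce^{C|a|}$. Then $|a|^5$ becomes $|a|^3$ in~\eqref{eq:growth}, and the first bound of Lemma~\ref{lem:moments} below becomes $a^6+d^{-3}$. The proof of Lemma~\ref{lem:data} allows $d^{1/2+\epsilon}$ in place of $d^{2/3}$, with failure probability $e^{-d^c}$ for some $c=c(\epsilon)>0$. The first bound in~\eqref{eq:D} then becomes $d^{-3+6\epsilon}$. The other steps are unchanged and give
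\[
\KL(\widetilde\P\mmid\widehat\P)\prec\sup_{t\in[t_0,T]}\sft_t^2d^{-3}(1+\sft_t/d).
\]
This still vanishes when $\sup_t\sft_t\le d^{1+c}$ with $c<1/3$.
\end{remark}

\section{Conclusion and future directions}\label{sec:conclusion}

Pathwise linearization follows from two elementary effects of gradient flow: it contracts the residual, and it limits the RKHS norm. Once the data satisfy~\eqref{eq:regular}, no further property of $\pi_0$ is used.

The authors of~\cite{source} expect linearization to persist throughout the polynomial overfitting phase, and our result does not settle that question. We bound the squared RKHS norm by $\sft/2$ and do not use the decay of the residual. Sharpening these two steps is a natural way to try to pass $d^{4/3}$.

\appendix

\section{Technical preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Herbst's argument~\cite[Proposition~5.4.1]{bgl} gives $\E e^{\ip{\bv}{\bx_i}}\le e^{C_\LSI\|\bv\|_2^2/2}$ for all $\bv\in\R^d$. By independence, $\bv^\sT\bX\bw$ is sub-Gaussian with variance proxy $C_\LSI$ for all unit vectors $\bv,\bw$. The two unit spheres have $1/4$-nets of sizes at most $9^d$ and $9^n$, and $\|\bX\|_\op$ is at most twice the maximum of $\bv^\sT\bX\bw$ over these nets~\cite[Section~4.4]{vershynin}. Hence, for a large constant $L$,
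\[
\P(\|\bX\|_\op>L\sqrt d)\le9^{n+d}e^{-L^2d/(8C_\LSI)}\le e^{-d}.
\]
For $i\ne j$, condition on a value of $\bx_j$ with $\|\bx_j\|_2\le L\sqrt d$. Then $|\ip{\bx_i}{\bx_j}|>d^{2/3}$ has probability at most $2e^{-d^{1/3}/(2C_\LSI L^2)}$. A union bound over pairs finishes the proof.
\end{proof}

We use the Cauchy--Schwarz inequality in the following form. For square-integrable random vectors $\bF$ and $\bk$ of any dimensions,
\begin{equation}\label{eq:cs}
\|\E[\bF\bk^\sT]\|_\frob^2\le\|\E[\bF\bF^\sT]\|_\op\,\E\|\bk\|_2^2.
\end{equation}
Indeed, for scalar $k$ and unit $\bv$ we have $\ip{\bv}{\E[k\bF]}^2\le\E\ip{\bv}{\bF}^2\,\E k^2$. Maximize over $\bv$, then sum over the coordinates of $\bk$.

Fix a constant $M$. Call $\by\sim\cN(\bmm,\bGamma)$ \emph{admissible} if $\|\bmm\|_2^2\le Md$ and $\bGamma\preceq M\bI_d$. For large enough $M$, every tube $\rho\bx_i+\sigma\bz$ is admissible. Writing $\by=\bmm+\bGamma^{1/2}\bz$ gives $\|\by\|_2^2\le2Md+2M\|\bz\|_2^2$. Thus, for each fixed $\lambda>0$,
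\begin{equation}\label{eq:expmoment}
\E e^{\lambda\|\by\|_2^2/d}\le e^{2\lambda M}(1-4\lambda M/d)^{-d/2}\lesssim1.
\end{equation}

\begin{lemma}[Scalar kernel moments]\label{lem:moments}
Let $\by,\by'$ be independent admissible Gaussian vectors with means $\bmm,\bmm'$. Set $a:=\ip{\bmm}{\bmm'}/d$ and $Y:=g(\ip{\by}{\by'}/d)$. Then
\[
\E Y^2\lesssim a^{10}+d^{-5},\qquad
\E(Y-g(a))^2\lesssim d^{-1},\qquad
|\E Y-g(a)|\lesssim d^{-1}.
\]
\end{lemma}

\begin{proof}
The variable $\xi:=\ip{\by}{\by'}/d-a$ is centered, and $d\,\xi=\ip{\by-\bmm}{\by'}+\ip{\bmm}{\by'-\bmm'}$. Integrate over $\by$, then apply Cauchy--Schwarz and~\eqref{eq:expmoment}:
\[
\E e^{\pm\sqrt d\,\xi}
\le\E\exp\Bigl(\frac{M\|\by'\|_2^2}{2d}\pm\frac{\ip{\bmm}{\by'-\bmm'}}{\sqrt d}\Bigr)
\le e^{M^2}\bigl(\E e^{M\|\by'\|_2^2/d}\bigr)^{1/2}\lesssim1.
\]
Therefore $\E[|\xi|^ke^{\lambda|\xi|}]\lesssim d^{-k/2}$ for all fixed $k,\lambda\ge0$. Since $|a|\le M$,~\eqref{eq:growth} and Taylor's theorem give
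\[
Y^2\lesssim(a^{10}+\xi^{10})e^{C|\xi|},\qquad
|Y-g(a)-g'(a)\xi|\lesssim\xi^2e^{C|\xi|},\qquad |g'(a)|\lesssim1.
\]
The three claims follow by taking expectations, using $\E\xi=0$ for the last.
\end{proof}

\section{Proofs of the training estimates}\label{app:training}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
The noise is centered on each tube and $\E[\bz\bu^\sT]=\sigma\bI_d$, so~\eqref{eq:Ktilde} gives $\widetilde\cK\bz=\sigma\bu/d$. Hence
\[
\partial_\sfs\bq_\sfs=\widetilde\cK(\bz-\bq_\sfs)=\sigma\bu/d-\widetilde\cK\bq_\sfs.
\]
Since $\partial_\sfs\br_\sfs=-\widehat\cK\br_\sfs$ and $\widehat\cK$ is self-adjoint,
\[
\frac{\de}{\de\sfs}\E[\br_\sfs\bq_{\sft-\sfs}^\sT]
=-\frac\sigma d\E[\br_\sfs\bu^\sT]-\E\bigl[\br_\sfs(\Delta\bq_{\sft-\sfs})^\sT\bigr].
\]
Integrating over $[0,\sft]$, with $\br_0=\bz$ and $\bq_0=0$, gives
\[
-\E[\bz\bq_\sft^\sT]=\sigma\widehat\bPsi-\int_0^\sft\E\bigl[\br_\sfs(\Delta\bq_{\sft-\sfs})^\sT\bigr]\de\sfs.
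\]
With $\widetilde\br_\sfs$ in place of $\br_\sfs$, the same computation has no $\Delta$ term and gives $-\E[\bz\bq_\sft^\sT]=\sigma\widetilde\bPsi$. This proves both formulas. The last claim follows because $0\preceq\id-e^{-\sft\widetilde\cK}\preceq\id$ and the coordinates of $\bz$ are orthonormal in $L^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Fix a unit vector $\bv$ and let $f_\sfs:=\ip{\bv}{\widehat\bff_\sfs}\in\cH$. All bounds below are uniform in $\bv$.

\emph{The Lipschitz bound.}
By~\eqref{eq:flow}, the reproducing property, and the inequality $-2a(a+b)\le b^2/2$,
\[
\frac{\de}{\de\sfs}\|f_\sfs\|_\cH^2
=-2\E\bigl[f_\sfs(\bu)\bigl(f_\sfs(\bu)+\ip{\bv}{\bz}\bigr)\bigr]\le\frac12,
\qquad\text{so}\qquad\|f_\sfs\|_\cH^2\le\frac\sfs2.
\]
Let $\bx$ and $\bx+\be$ lie in the ball of radius $R$. By the chain rule and~\eqref{eq:growth},
\begin{align*}
\|K(\cdot,\bx+\be)-K(\cdot,\bx)\|_\cH^2
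&=\int_0^1\!\!\int_0^1\partial_\alpha\partial_\beta K(\bx+\alpha\be,\bx+\beta\be)\,\de\alpha\,\de\beta\\
&\le\frac{\|\be\|_2^2}{d}\sup_{|a|\le R^2/d}\Bigl(|h'(a)|+\frac{R^2}{d}|h''(a)|\Bigr)
\lesssim\frac{\|\be\|_2^2}{d}\,e^{CR^2/d}.
\end{align*}
The reproducing property now gives $|f_\sfs(\bx+\be)-f_\sfs(\bx)|\lesssim\sqrt{\sfs/d}\,e^{CR^2/d}\|\be\|_2$. Maximizing over $\bv$ proves the Lipschitz bound.

\emph{The residual.}
Since $e^{-\sfs\widehat\cK}$ is a contraction of $L^2$, we have $\E\ip{\bv}{\br_\sfs}^2\le1$, that is,
\begin{equation}\label{eq:contraction}
\E[\br_\sfs\br_\sfs^\sT]\preceq\bI_d.
\end{equation}
The Gaussian Poincar\'e inequality~\cite[Section~4.1]{bgl} states that $\Var\varphi(\bz)\le\E\|\nabla\varphi(\bz)\|_2^2$ for locally Lipschitz, square-integrable $\varphi$. Together with the Lipschitz bound and~\eqref{eq:expmoment}, it gives, for every $i$,
\[
\Var_\bz\ip{\bv}{\br_\sfs(i,\bz)}
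\le2+2\Var_\bz f_\sfs(\rho\bx_i+\sigma\bz)
\lesssim1+\frac\sfs d\,\E_\bz e^{C\|\rho\bx_i+\sigma\bz\|_2^2/d}
\lesssim1+\frac\sfs d.
\]

\emph{The linearized fit.}
We have $0\le1-e^{-a}\le\min\{1,a\}$ for $a\ge0$, and $\widetilde\cK\bz=\sigma\bu/d$. The spectral theorem therefore gives
\[
\E\ip{\bv}{\bq_\sfs}^2\le\min\bigl\{1,(\sfs/d)^2\,\E\ip{\bv}{\bu}^2\bigr\}
\lesssim\min\{1,\sfs/d\}^2,
\]
because $\E\ip{\bv}{\bu}^2\le\|\bX\|_\op^2/n+1\lesssim1$. Finally, $\bq_\sfs=\widetilde\cK\int_0^\sfs\widetilde\br_{\sfs'}\,\de\sfs'$. By~\eqref{eq:Ktilde}, it thus has the form $\bq_\sfs(i,\bz)=\bmm_i+\bB\bz$, with a matrix $\bB$ that does not depend on $i$. Its covariance on every tube is $\bB\bB^\sT\preceq\E[\bq_\sfs\bq_\sfs^\sT]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bilinear}]
By homogeneity, assume $\|\bF\|_\tube=\|\bG\|_\tube=1$. The matrix to be bounded is $\E[D_{ij}\,\bF(i,\bz)\bG(j,\bz')^\sT]$, where
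\[
D_{ij}:=g(\ip{\bu}{\bu'}/d)-\ind_{i=j}\,g(\rho^2\|\bx_i\|_2^2/d).
\]
For fixed $i,j$, apply Lemma~\ref{lem:moments} to $\bu,\bu'$. When $i\ne j$,~\eqref{eq:regular} gives $|a|\le d^{-1/3}$. Uniformly in the indices, we obtain
\begin{equation}\label{eq:D}
\E_{\bz,\bz'}D_{ij}^2\lesssim d^{-3}\quad(i\ne j),\qquad
\E_{\bz,\bz'}D_{ii}^2\lesssim d^{-1},\qquad
|\E_{\bz,\bz'}D_{ii}|\lesssim d^{-1}.
\end{equation}

\emph{Distinct tubes.}
Apply~\eqref{eq:cs} in $(i,\bz)$ and then in $(j,\bz')$:
\[
\bigl\|\E[\ind_{i\ne j}D_{ij}\,\bF(i,\bz)\bG(j,\bz')^\sT]\bigr\|_\frob^2
\le\E\bigl\|\E_{j,\bz'}[\ind_{i\ne j}D_{ij}\,\bG(j,\bz')]\bigr\|_2^2
\le\E[\ind_{i\ne j}D_{ij}^2]\lesssim d^{-3}.
\]

\emph{Equal tubes.}
Let $\bar\bF_i$ and $\bar\bG_i$ be the means on tube $i$. Given $i$, the event $j=i$ has probability $1/n$. Splitting $\bG$ into $\bG-\bar\bG_i$ and $\bar\bG_i$, we see that this event contributes
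\begin{equation}\label{eq:diag}
\frac1n\Bigl(\E[\bF\bk_1^\sT]+\E[\bk_2\bG^\sT]\Bigr),
\end{equation}
where
\begin{align*}
\bk_1(i,\bz)&:=\E_{\bz'}\bigl[D_{ii}\,(\bG(i,\bz')-\bar\bG_i)\bigr],\\
\bk_2(i)&:=\E_{\bz,\bz'}\bigl[D_{ii}\,(\bF(i,\bz)-\bar\bF_i)\bigr]+\E_{\bz,\bz'}[D_{ii}]\,\bar\bF_i.
\end{align*}
On each tube both covariances are at most $\bI_d$. Hence~\eqref{eq:cs}, applied with $i$ fixed, and~\eqref{eq:D} give
\[
\E\|\bk_1\|_2^2\le\E D_{ii}^2\lesssim d^{-1},\qquad
\E\|\bk_2\|_2^2\lesssim d^{-1}+d^{-2}\,\E\|\bar\bF_i\|_2^2\lesssim d^{-1}.
\]
The last step uses $\E\|\bar\bF_i\|_2^2\le\E\|\bF\|_2^2\le d$. By~\eqref{eq:cs} once more,~\eqref{eq:diag} has Frobenius norm at most $Cn^{-1}d^{-1/2}\lesssim d^{-3/2}$.
\end{proof}

\section{The reverse process}\label{app:reverse}

We include a proof of the standard entropy formula, because the learned process may explode.

\begin{lemma}[Entropy of path laws]\label{lem:girsanov}
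Let $\widetilde\bb_s(\by)$ and $\widehat\bb_s(\by)$ be measurable drifts on a bounded time interval that vanish at $\by=0$. Suppose that, uniformly in $s$, $\widetilde\bb_s$ is Lipschitz on $\R^d$ and $\widehat\bb_s$ is Lipschitz on each ball. Let $\widetilde\P$ and $\widehat\P$ be the path laws of the maximal solutions of $\de\by_s=\bb_s(\by_s)\,\de s+\sqrt2\,\de\bW_s$ for these two drifts, with a common initial law. Then
\[
\KL(\widetilde\P\mmid\widehat\P)\le\frac14\int\E_{\widetilde\P}\|\widehat\bb_s(\by_s)-\widetilde\bb_s(\by_s)\|_2^2\,\de s.
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. Under $\widetilde\P$, the Brownian motion $\bW$ is a function of the path. For a locally bounded field $\bbeta$, define
\[
Z(\bbeta):=\exp\Bigl(\frac1{\sqrt2}\int\ip{\bbeta_s(\by_s)}{\de\bW_s}
-\frac14\int\|\bbeta_s(\by_s)\|_2^2\,\de s\Bigr).
\]
If $\bbeta$ is bounded and uniformly Lipschitz in $\by$, Girsanov's theorem~\cite[Section~3.5]{ks} says that the path law for the drift $\widetilde\bb+\bbeta$ has density $Z(\bbeta)$ with respect to $\widetilde\P$.

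Take $\bbeta=\chi\,(\widehat\bb-\widetilde\bb)$, where $\chi$ is smooth, compactly supported, and equal to one on the ball of radius $R$. On the event $\{\sup_s\|\by_s\|_2<R\}$, the resulting law agrees with $\widehat\P$ by pathwise uniqueness, and $Z(\bbeta)$ agrees with $Z:=Z(\widehat\bb-\widetilde\bb)$. As $R$ is arbitrary, $\de\widehat\P=Z\,\de\widetilde\P$ on the set of bounded paths. This set has full $\widetilde\P$-measure and $Z>0$, so $\KL(\widetilde\P\mmid\widehat\P)=-\E_{\widetilde\P}\log Z$. The stochastic integral has mean zero by our finiteness assumption, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:data}, it suffices to treat a fixed $\bX$ satisfying~\eqref{eq:regular}.

\emph{Reduction to one noise level.}
By~\eqref{eq:growth} and dominated convergence, the integral kernels of $\widehat\cK$ and $\widetilde\cK$ depend continuously on $t$ in mean square. The formulas~\eqref{eq:split} and~\eqref{eq:Psitilde} thus define scores that are measurable in $(t,\by)$. Both vanish at $\by=0$. Propositions~\ref{prop:identity} and~\ref{prop:smooth} supply the Lipschitz conditions of Lemma~\ref{lem:girsanov}, which gives
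\begin{equation}\label{eq:kl}
\KL(\widetilde\P\mmid\widehat\P)\le
\int_{t_0}^T\E_{\widetilde\P}\|\widehat\bS_t(\by_{T-t})-\widetilde\bS_t(\by_{T-t})\|_2^2\,\de t.
\end{equation}
Under $\widetilde\P$, equation~\eqref{eq:sde} is linear, with symmetric drift matrix $\bI_d+2\widetilde\bPsi/\sigma\preceq\bI_d$. Its propagator from time $s'$ to time $s$ therefore has norm at most $e^{s-s'}$. So $\by_s$ is a centered Gaussian vector with covariance at most
\[
\Bigl(e^{2s}+2\int_0^se^{2(s-s')}\de s'\Bigr)\bI_d\preceq2e^{2T}\bI_d.
\]

\emph{The error at a Gaussian point.}
Fix $t$ and write $\sft=\sft_t$. Let $\by$ have the law of $\by_{T-t}$ under $\widetilde\P$, independently of $(i,\bz)$. By~\eqref{eq:cs}, \eqref{eq:contraction}, and Lemma~\ref{lem:moments} with $a=0$ on each tube,
\[
\E_\by\bigl\|\E_{i,\bz}[g(\ip{\by}{\bu}/d)\,\br_\sfs]\bigr\|_2^2
\le\E\,g(\ip{\by}{\bu}/d)^2\lesssim d^{-5}
\qquad\text{for all }\sfs\ge0.
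\]
The nonlinear part of~\eqref{eq:split} thus has mean square $O(\sft^2d^{-5})$. The covariance bound and~\eqref{eq:linearpart} now give
\[
\E\|\widehat\bff_\sft(\by)-\widetilde\bPsi\by\|_2^2
\lesssim\sft^2d^{-5}+\|\widehat\bPsi-\widetilde\bPsi\|_\frob^2
\lesssim\sft^2d^{-5}\bigl(1+\min\{\sft^2,d\,\sft\}\bigr).
\]
Divide by $\sigma_t^2\ge\sigma_{t_0}^2$ and substitute in~\eqref{eq:kl} to obtain~\eqref{eq:main}. Bounding the minimum by $\sft_t^2$ gives~\eqref{eq:original}. Bounding it by $d\,\sft_t$ gives the last assertion.
\end{proof}

\end{document}
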